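\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assA}{Assumption A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathbf X}

\title{Exact information bounds and efficient Wald statistics for\\ finitely many directions in proportional-dimensional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ Gaussian vectors in $\R^p$ with $p/n\to\gamma\in(0,\infty)$. Their unknown covariance $\Sigma=\sum_i\lambda_iP_i$ has spectrum bounded away from zero and infinity and convergent spectral measures. We determine how much information the sample carries about rotations of a spectral projector $P_r$ within a given subspace of fixed dimension. When the orthogonal complement of that subspace is treated invariantly, the model is locally asymptotically normal with an explicit information matrix $\II_\gamma$. Outside an explicit set of degenerate directions, $\II_\gamma$ is strictly smaller than the Fisher information. Under an identifiability condition we construct an estimator that attains the new bound and a Wald statistic with a $\chi^2$ limit. The covariance need not be spiked, and $\lambda_r$ may lie inside the bulk of the spectrum.
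\end{abstract}

\section{Introduction}

In fixed dimension, the accuracy of Gaussian principal component analysis (PCA) is described by the Fisher information of the spectral projector $P_r$. It gives weight $(\lambda_r-\lambda_i)^2/(\lambda_r\lambda_i)$ to a rotation of $P_r$ towards the eigenspace of $\lambda_i$. It determines the limit law of the empirical projector \cite{And} and the power of optimal tests \cite{HPV}.

Work in growing dimension has largely asked how far this description persists. L\"offler \cite{Lof} proved a Berry--Esseen bound for the Wald statistic built from the plug-in Fisher information, which in the spiked model applies when $p=o(n^{2/3})$. Koltchinskii, L\"offler and Nickl \cite{KLN} showed that the classical bound for linear functionals of an eigenvector is attained when the effective rank $\tr(\Sigma)/\|\Sigma\|$ is $o(n)$. Jankov\'a and van de Geer \cite{JvdG} obtained de-biased estimators under sparsity assumptions. Resampling methods are studied in \cite{JW,SF}.

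When $p$ is proportional to $n$, null distributions of several eigenspace tests are known in spiked models \cite{BDWW,HYH,WYH}. Minimax rates are known for sparse leading eigenspaces \cite{VL} and, in the spiked model, for eigenspaces confined to a given subspace \cite{CLM}. These results do not identify the best possible power or variance. To our knowledge it has not been known whether the Fisher information is still the right benchmark in this regime, or what should replace it.

We answer this question for Gaussian data, for spectra bounded away from zero and infinity, and for rotations of $P_r$ within a subspace $\V$ of fixed dimension. This covers tests of $P_r$ against a specified local alternative. It also covers estimation when the range of $P_r$ is known to lie in $\V$, for instance because its support is known. The unknown orientation of $\Sigma$ in $\V^\perp$ is a nuisance parameter, and our lower bounds hold for the worst orientation. Equivalently, they hold pointwise for all procedures that are invariant under rotations of $\V^\perp$.

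Our main result is a local asymptotic normality (LAN) theorem with an explicit information matrix $\II_\gamma$. For example, let $\Sigma=\diag(3,2,1,\dots,1)$ and rotate the second eigenvector towards $(e_1+e_3)/\sqrt2$. The Fisher information is $1/3$, whereas
\begin{equation}\label{example}
\II_\gamma=\frac{1}{1+2\gamma+2\sqrt{1+\gamma+\gamma^2}}.
\end{equation}
Under an identifiability condition, the bound is attained by an estimator whose computation needs one $n\times n$ eigendecomposition and then only matrices of fixed size.

Invariance has been used to obtain exact bounds for sphericity tests \cite{OMH} and for regression with many instruments \cite{CJ}. The difficulty here is that the invariant likelihood is a spherical integral of full rank. Such integrals are understood at the exponential scale $n^2$ \cite{GZ}, and finite-rank ones at scale $n$ \cite{GM}, whereas we need a likelihood ratio at scale one. We do not evaluate the integral. Instead we use its Schur convexity to show that, given the Gram matrix of the data, finitely many population directions can be rotated within narrow bands of the sample spectrum at an entropy cost that is a small multiple of $n$. This determines the conditional mean of the score, and a second moment argument as in \cite{IS} then gives LAN.

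\subsection{Set-up \& notation}

We write $\|\cdot\|$ for the operator and Euclidean norms, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The rows of $\X\in\R^{n\times p}$ are i.i.d.\ $N(0,\Sigma)$, and $\PP_\Sigma$ is their joint law. Let $\Sigma=\sum_i\lambda_iP_i$ with distinct $\lambda_i$. We put $\lambda=\lambda_r$, $P=P_r$ and $m=\operatorname{rank}P$.

Let $\V$ be a subspace of dimension $m+k$, $k\ge1$, that contains the range of $P$. Let $U$, $W$ and $V$ be matrices whose columns are orthonormal bases of the range of $P$, of its orthogonal complement in $\V$, and of $\V^\perp$. With $d=p-m-k$, set
\[
Y=\X U\in\R^{n\times m},\qquad x=\X W\in\R^{n\times k},\qquad Z=\X V\in\R^{n\times d},\qquad A=ZZ^T/n .
\]
All of these may depend on $n$.

\begin{assA}
The numbers $m,k,\lambda$ are fixed and $p/n\to\gamma\in(0,\infty)$. The eigenvalues of $\Sigma$ lie in a fixed interval $[1/K,K]$, and their empirical distribution converges weakly to $H$. The matrix-valued measures $\sum_iW^TP_iW\,\delta_{\lambda_i}$ converge weakly to $\nu$.
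\end{assA}

The two weak convergence requirements always hold along subsequences. The measure $\nu$ has total mass $I_k$, and we put
\[
\Gamma=\int\tau\,\nu(d\tau),\qquad \Omega=\int\tau^{-1}\nu(d\tau).
\]
For $z\in\mathbb C^+$ let $s(z)\in\mathbb C^+$ be the unique solution of the Marchenko--Pastur equation
\[
z=-\frac1s+\gamma\int\frac{\tau\,H(d\tau)}{1+\tau s}.
\]
It is the Stieltjes transform of a probability measure $F$ on $[0,\infty)$ with $F(\{0\})=(1-\gamma)_+$. By \cite{SC}, $s$ extends continuously to $(0,\infty)$, where $F$ has density $\im s/\pi$. We write $\mathcal T=\{t>0:\im s(t)>0\}$.

\section{Main results}

For $h\in\R^{k\times m}$ consider the local rotations
\[
R_h=\exp\big(n^{-1/2}(WhU^T-Uh^TW^T)\big),\qquad \Sigma_h=R_h\Sigma R_h^T,\qquad P_h=R_hPR_h^T .
\]
If $\Sigma$ is known, the score for $h$ is
\[
n^{-1/2}(\xi-x/\lambda)^TY,\qquad \xi:=\X\Sigma^{-1}W .
\]
The limiting Fisher information is the quadratic form $\tr(h^T\II_0h)$, where
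\[
\II_0=\int\frac{(\lambda-\tau)^2}{\lambda\tau}\,\nu(d\tau)=\lambda\Omega+\Gamma/\lambda-2I .
\]
This is the restriction to $\V$ of the operator $\II(P_r)$ in \cite{Lof}. If we discard $Z$ and keep only the data in $\V$, the information drops to $\II_\infty=\lambda\Gamma^{-1}+\Gamma/\lambda-2I\succeq0$.

The score involves $\xi$, which is not observable, and only a part of $\xi$ can be recovered. For $z\in\mathbb C^+\cup\mathcal T$ define
\[
G_1(z)=\int\frac{\nu(d\tau)}{1+\tau s(z)},\qquad G_2(z)=\int\frac{\tau\,\nu(d\tau)}{|1+\tau s(z)|^2}.
\]
Put $\omega(t)=G_1(t)^*G_2(t)^{-1}G_1(t)$ for $t\in\mathcal T$, and $\omega(0)=\Omega$. These matrices are real and positive definite, see Lemma \ref{lemM}. The kernel in $G_2$ is familiar from the eigenvector overlaps of Ledoit and P\'ech\'e \cite{LP}. We define
\begin{equation}\label{info}
\Omega_\gamma=\int\omega(t)\,F(dt),\qquad \II_\gamma=\lambda\Omega_\gamma+\Gamma/\lambda-2I .
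\end{equation}

\begin{prop}\label{compare}
Suppose that Assumption A holds and let $v\in\R^k$. If
\begin{equation}\label{degenerate}
\|Wv-\Sigma Wb\|\to0\quad\text{for some }b\in\R^k,
\end{equation}
then $v^T\II_\infty v=v^T\II_\gamma v=v^T\II_0v$. Otherwise
\[
v^T\II_\infty v<v^T\II_\gamma v<v^T\II_0v .
\]
In particular $\II_\gamma\succ0$ if and only if $\II_0\succ0$. Moreover, $\II_0-\II_\gamma\preceq\gamma\lambda\Omega$.
\end{prop}

For $k=1$, condition \eqref{degenerate} says that the direction of rotation is asymptotically an eigenvector of $\Sigma$. In every other direction information is lost as soon as $\gamma>0$. The remaining information does not vanish at any finite $\gamma$.

Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\dots,v_n$ chosen as functions of $A$. Split $\{1,\dots,n\}$ into $\lfloor\sqrt n\rfloor$ blocks $B$ of consecutive indices, whose sizes $n_B$ differ by at most one. For a matrix $y$ with $n$ rows, let $y_B$ be the matrix with rows $v_j^Ty$, $j\in B$. Define $\hat\xi\in\R^{n\times k}$ and $\Delta_n\in\R^{k\times m}$ by
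\begin{equation}\label{xihat}
\hat\xi_B=n_B\,x_B(x_B^Tx_B)^{-1},\qquad \Delta_n=n^{-1/2}(\hat\xi-x/\lambda)^TY .
\end{equation}

Let $\mathcal O$ be the group of orthogonal matrices that fix $\V$ pointwise. For $O\in\mathcal O$, the matrix $O\Sigma_hO^T$ has the same eigenvalues as $\Sigma$, and its $r$-th spectral projector is $P_h$. We write $\PP_{h,O}$ for the corresponding law and $\Q_h$ for its average over Haar measure on $\mathcal O$. Below, $\mathbf G$ is a $k\times m$ matrix of independent standard normal variables, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{LAN}
Suppose that Assumption A holds. Then, under $\Q_0$ and for every fixed $h$,
\begin{equation}\label{lan}
\log\frac{d\Q_h}{d\Q_0}=\langle h,\Delta_n\rangle-\frac12\tr(h^T\II_\gamma h)+o_P(1),\qquad \Delta_n\overset d\to\II_\gamma^{1/2}\mathbf G .
\end{equation}
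This has the following consequences.
\begin{itemize}
\item[(i)] Every sequence of tests $\psi_n$ with $\limsup_n\sup_{O\in\mathcal O}\E_{0,O}\psi_n\le\alpha$ satisfies
\[
\limsup_n\inf_{O\in\mathcal O}\E_{h,O}\psi_n\le\Phi\Big(\sqrt{\tr(h^T\II_\gamma h)}-z_\alpha\Big).
\]
\item[(ii)] Let $\II_0\succ0$, and let $\ell\ge0$ have closed, convex and symmetric sublevel sets. Every sequence of estimators $\check P$ satisfies
\[
\lim_{c\to\infty}\liminf_n\sup_{\|h\|\le c,\ O\in\mathcal O}\E_{h,O}\,\ell\big(\sqrt n\,W^T(\check P-P_h)U\big)\ge\E\,\ell(\II_\gamma^{-1/2}\mathbf G).
\]
\end{itemize}
\end{thm}

These bounds hold even for a statistician who knows all eigenvalues of $\Sigma$ and the measure $\nu$. The procedures below attain them without this knowledge.

Regard $\X_\V$, the data projected on $\V$, as an $n\times(m+k)$ matrix in any orthonormal basis of $\V$. For $\mu>0$ define operators on $\V$ by
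\begin{equation}\label{Ihat}
\hat\Sigma_B=\frac{(\X_\V)_B^T(\X_\V)_B}{n_B},\qquad
\hat\II(\mu)=\sum_B\frac{n_B}{n}\Big(\mu\hat\Sigma_B^{-1}+\mu^{-1}\hat\Sigma_B-2I\Big)\succeq0 .
\end{equation}
They depend only on the data and on $\V$. With a single block, the quadratic form of $n\hat\II(\mu)$ is of the type used in Anderson's test \cite{And}. With many blocks, the spectral bands of $A$ play the role of the groups in Flury's partial common principal component model \cite{Flu}.

To single out $P$ among the eigenspaces contained in $\V$, we use a known interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ such that
\begin{equation}\label{ident}
\lambda\in[\lambda_-,\lambda_+]\quad\text{and}\quad\int(\tau-\mu)^2\nu(d\tau)\succ0\ \text{ for all }\mu\in[\lambda_-,\lambda_+].
\end{equation}
The second condition holds if the other eigenvalues of $\Sigma$ stay away from the interval. It also holds, for every interval, if no direction in the range of $W$ is asymptotically an eigenvector. Thus no spectral gap is required.

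Let $\tilde\lambda$ minimise the smallest eigenvalue of $\hat\II(\mu)$ over $[\lambda_-,\lambda_+]$. Let $\tilde P$ be the projector on the eigenvectors of the $m$ smallest eigenvalues of $\hat\II(\tilde\lambda)$. For a projector $P'$ with range in $\V$, the Wald statistic is
\[
\mathcal W_n(P')=n\,\big\|\hat\II(\tilde\lambda)^{1/2}(\tilde P-P')\big\|_F^2 .
\]

\begin{thm}\label{Wald}
Suppose that Assumption A holds.
\begin{itemize}
\item[(i)] If \eqref{ident} holds, then under $\PP_{h_n,O_n}$, for any bounded $h_n$ and any $O_n\in\mathcal O$,
\[
\sqrt n\,W^T(\tilde P-P_{h_n})U\overset d\to\II_\gamma^{-1/2}\mathbf G,\qquad \mathcal W_n(P_{h_n})\overset d\to\chi^2_{mk}.
\]
Hence $\tilde P$ attains the bound in Theorem \ref{LAN}(ii) for bounded continuous $\ell$. Under $\PP_{h,O_n}$, $\mathcal W_n(P)$ converges to a $\chi^2_{mk}$ law with noncentrality $\tr(h^T\II_\gamma h)$.
\item[(ii)] Let $\tr(h^T\II_\gamma h)>0$ and $\bar\lambda=\|Y\|_F^2/(nm)$. Reject when the cosine of the angle between $Y$ and $(\hat\xi-x/\bar\lambda)h$ exceeds the upper $\alpha$-quantile of a coordinate of a uniform unit vector in $\R^{nm}$. This test attains the bound in Theorem \ref{LAN}(i). For all $n\ge k^2$, it has level $\alpha$ under every nonsingular covariance having $P$ as a spectral projector.
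\end{itemize}
\end{thm}

The finite-sample level in (ii) rests on the independence of $Y$ and $(x,Z)$, which underlies the exact test of Mallows \cite{Mal}.

\medskip
Consider the example in the introduction, where $\lambda=2$, $H=\delta_1$ and $\nu=(\delta_1+\delta_3)/2$. Here $s$ solves $zs^2+(z+1-\gamma)s+1=0$. On $\mathcal T$ we therefore have $|s|^2=1/t$ and $2\operatorname{Re}s=-(t+1-\gamma)/t$, so that
\[
\omega(t)=\frac{2|1+2s|^2}{|1+3s|^2+3|1+s|^2}=\frac{2+2\gamma-t}{3+3\gamma-t}.
\]
The last expression also gives $\omega(0)=2/3$. Hence $\Omega_\gamma=1+(1+\gamma)s(3+3\gamma)$, which yields \eqref{example}. At $p=n$ the optimal variance is about $2.15$ times the Cram\'er--Rao bound. In this example $\II_\infty=0$, so the data in $\V$ alone carry no information.

The theorems also give the exact constant in a case of sparse PCA. Suppose that Assumption A holds with $r=m=1$ and with $\V$ the coordinate subspace on which the leading eigenvector is supported. Suppose also that the support size $k+1$ is known, and that the nonzero entries and the gap $\lambda_1-\lambda_2$ stay away from zero. The constrained estimator of \cite[Theorem 3.3]{VL} is consistent, so it finds the support with probability tending to one. Our proof uses $\tilde\lambda$ only through its consistency, so we may take for it the largest sample eigenvalue on that support. The optimal covariance $\II_\gamma^{-1}$ is then attained without knowledge of $\V$. By contrast, ``oracle'' PCA on the true support has covariance $\II_\infty^{-1}$. By Proposition \ref{compare} it is inefficient unless $\|V^T\Sigma W\|\to0$.

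The matrix $\II_\gamma$ depends on the whole of $\V$, because $\V$ determines the group $\mathcal O$. We do not treat growing $k$, and so we make no optimality claim for omnibus tests such as the one in \cite{Lof}.

\section{Proofs}

We use one result from random matrix theory, whose two parts are taken from \cite{Sil} and \cite[Theorem 1]{RM}.

\begin{thm}\label{RMT}
Let the rows of $\X'\in\R^{n\times p'}$ be i.i.d.\ $N(0,\Sigma')$, with $p'/n\to\gamma$. Suppose that the eigenvalues of $\Sigma'$ lie in $[1/K,K]$ and that their empirical distribution converges to $H$. Then the empirical spectral distribution of $\X'\X'^T/n$ converges to $F$ in probability. For $z\in\mathbb C^+$ and deterministic unit vectors $w,w'$,
\[
w^T(\X'^T\X'/n-z)^{-1}w'+z^{-1}w^T(I+s(z)\Sigma')^{-1}w'\to0\quad\text{in probability.}
\]
\end{thm}

From now on Assumption A is in force, and $\PP,\E$ refer to $\PP_\Sigma$. Constants $C$ depend only on $K,\gamma,k,m$ and, where it appears, $h$. With $\kappa=K(2+\sqrt\gamma)^2$, standard bounds for Gaussian matrices give $\PP(\|A\|>\kappa)\to0$ and $\E\|A\|\le C$.

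Put $T=V^T\Sigma V$, $\beta=T^{-1}V^T\Sigma W$ and $\Omega_n=W^T\Sigma^{-1}W$. Then $\|\beta\|\le K^2$, and regression of $x$ on $Z$ gives
\begin{equation}\label{reg}
x=u+e,\qquad u=Z\beta,\qquad \xi=e\,\Omega_n .
\end{equation}
The rows of $e$ are i.i.d.\ $N(0,\Omega_n^{-1})$, and $Y,Z,e$ are independent. We express matrices with $n$ rows in the basis $v_1,\dots,v_n$. This changes neither the law of $(Y,e)$ nor its independence of $Z$. We write $\F=\sigma(x,A)$.

We begin with the deterministic limit.

\begin{lemma}\label{lemM}
The measures $M_n=n^{-1}\sum_jx^Tv_jv_j^Tx\,\delta_{\sigma_j^2}$ converge weakly in probability to a deterministic measure $M$ with total mass $\Gamma$ and
\begin{equation}\label{stM}
\int\frac{M(dt)}{t-z}=G_1(z)^{-1}-I .
\end{equation}
On $\mathcal T$, $M$ has the continuous density $\omega^{-1}$ with respect to $F$. If $\gamma<1$, then $M(\{0\})=F(\{0\})\,\Omega^{-1}$. In particular $M(dt)\succeq\omega(t)^{-1}F(dt)$.
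\end{lemma}

\begin{proof}
Let $\X'=(x,Z)$. By the Schur complement formula, the upper left $k\times k$ block of $(\X'^T\X'/n-z)^{-1}$ is
\[
-z^{-1}\big(I+x^T(A-z)^{-1}x/n\big)^{-1}.
\]
By Theorem \ref{RMT} it converges to $-z^{-1}G_1(z)$. The matrix $G_1$ is invertible because $\im G_1=-(\im s)\,G_2\prec0$. Since $x^Tx/n\to\Gamma$ and $\PP(\|A\|>\kappa)\to0$, the first assertion follows.

Next, $G_1^{-1}$ extends continuously to $\mathcal T$, and
\[
\im G_1^{-1}=(\im s)\,G_1^{-1}G_2(G_1^*)^{-1}.
\]
On $\mathcal T$ the right side is $(\im s)\,\omega^{-1}$. This shows that $\omega$ is real, and Stieltjes inversion gives the density. Finally let $\gamma<1$ and $z=iy$ with $y\downarrow0$. Then $-zs(z)\to1-\gamma$ and $s(z)G_1(z)\to\Omega$. Hence $M(\{0\})=\lim(-z)G_1(z)^{-1}=(1-\gamma)\Omega^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{compare}]
For $f$ with values in $\mathbb C^k$ write $\|f\|_\nu^2=\int f(\tau)^*\nu(d\tau)f(\tau)$. Condition \eqref{degenerate} means that $\|v-\tau b\|_\nu=0$ for some real $b$. In that case $\Omega v=b$ and $\Gamma b=v$, so $v^T\Omega v=v^T\Gamma^{-1}v$. It therefore suffices to prove
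\[
v^T\Gamma^{-1}v\le v^T\Omega_\gamma v\le v^T\Omega v,
\]
and to show that equality on either side implies \eqref{degenerate}.

For $t\in\mathcal T$ and $s=s(t)$, expanding the square gives
\begin{equation}\label{omegabound}
v^T(\Omega-\omega(t))v=\min_{b\in\mathbb C^k}\big\|\tau^{-1/2}v-\tau^{1/2}(1+\tau\bar s)^{-1}b\big\|_\nu^2\ge0 .
\end{equation}
If the minimum is zero, then $\|v+\tau(\bar sv-b)\|_\nu=0$, and taking real parts gives \eqref{degenerate}. As $F(\mathcal T)=\min(\gamma,1)>0$, this settles the upper bound. It also gives $\Omega-\Omega_\gamma\preceq\gamma\Omega$.

For the lower bound put $b=\Gamma^{-1}v$. By Lemma \ref{lemM},
\[
v^T\Omega_\gamma v\ge\int(2v^Tb-b^T\omega^{-1}b)\,dF\ge2v^Tb-b^T\Gamma b=v^T\Gamma^{-1}v .
\]
Equality forces $M(dt)b=vF(dt)$. By \eqref{stM} this gives $b=G_1(z)(b+s(z)v)$. Let $z\to\infty$, so that $s\to0$, and compare the coefficients of $s^2$. We get $\int\tau^2\nu(d\tau)\,b=\Gamma v$, and hence $\|v-\tau b\|_\nu=0$.
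\end{proof}

The next lemma is the stability property of spherical integrals on which the lower bound rests.

\begin{lemma}\label{spherical}
Let $\Xi\in\R^{d\times q}$, $q<d$, have orthonormal columns. Let $0\preceq\Lambda_0\preceq KI$ leave the range of $\Xi$ invariant, and let $0\preceq S\preceq\kappa I$. For $O$ Haar distributed on $O(d)$, and $\Theta\in\R^{d\times q}$ with orthonormal columns, put
\[
g_0(\Theta)=\E\Big[\exp\Big(-\frac n2\tr(\Lambda_0O^TSO)\Big)\,\Big|\,O\Xi=\Theta\Big].
\]
There is a function $\varpi>0$, depending only on $K$ and $\kappa$, with $\varpi(\varepsilon)\to0$ as $\varepsilon\to0$, such that the following holds. If $0\preceq\bar S\preceq\kappa I$, $\|S-\bar S\|\le\varepsilon$, and $Q$ is an orthogonal matrix commuting with $\bar S$, then
\[
g_0(Q\Theta)\ge e^{-nq\varpi(\varepsilon)}g_0(\Theta)\quad\text{for all }\Theta .
\]
\end{lemma}

\begin{proof}
Let $y(\Theta)\in\R^{d-q}$ list in decreasing order the eigenvalues of the compression of $S$ to the orthogonal complement of the range of $\Theta$. Let $\Lambda'$ be the compression of $\Lambda_0$ to the complement of the range of $\Xi$. Then
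\[
\frac2n\log g_0(\Theta)=-\tr(\Xi^T\Lambda_0\Xi\,\Theta^TS\Theta)+\varphi(y(\Theta)),
\]
where
\[
\varphi(y)=\frac2n\log\int_{O(d-q)}\exp\Big(-\frac n2\tr\big(\Lambda'O^T\diag(y)O\big)\Big)dO .
\]
Since $\|Q^TSQ-S\|\le2\varepsilon$, the first term changes by at most $2Kq\varepsilon$ when $\Theta$ is replaced by $Q\Theta$.

The function $\varphi$ is smooth, convex and symmetric, and its partial derivatives lie in $[-K,0]$. At a decreasing vector $y$, convexity and symmetry imply $\partial_1\varphi(y)\ge\partial_2\varphi(y)\ge\cdots$. With $y=y(\Theta)$ and $y'=y(Q\Theta)$, convexity and summation by parts give
\[
\varphi(y')-\varphi(y)\ge\sum_j\partial_j\varphi(y)(y_j'-y_j)\ge-2K\max_l\Big|\sum_{j\le l}(y_j'-y_j)\Big| .
\]
Put $f_t=(\cdot-t)_+$. We have $\sum_{j\le l}y_j=\min_{t\in[0,\kappa]}\{lt+\sum_jf_t(y_j)\}$. The maximum above is therefore at most
\begin{equation}\label{supt}
\sup_{t\in[0,\kappa]}\big|\mathcal D_{f_t}(S,Q\Theta)-\mathcal D_{f_t}(S,\Theta)\big| ,
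\end{equation}
where, for $f(0)=0$,
\[
\mathcal D_f(S,\Theta)=\tr f(S)-\tr f\big((I-\Theta\Theta^T)S(I-\Theta\Theta^T)\big).
\]

By Cauchy interlacing, the eigenvalue counting functions of the two matrices differ by at most $q$. Hence
\begin{equation}\label{interlace}
|\mathcal D_f(S,\Theta)|\le q\int_0^\kappa|f'| .
\end{equation}
For $f(y)=y^j$, expanding the product writes $\mathcal D_f$ as a signed sum of $2^j-1$ traces, each containing a factor $\Theta\Theta^T$ of rank $q$. Thus replacing $S$ by $\bar S$ changes $\mathcal D_f$ by at most $2^jj\kappa^{j-1}q\varepsilon$. Also $\mathcal D_f(\bar S,Q\Theta)=\mathcal D_f(\bar S,\Theta)$. For every polynomial $f$ with $f(0)=0$ we conclude that
\[
|\mathcal D_f(S,Q\Theta)-\mathcal D_f(S,\Theta)|\le C_{f,\kappa}\,q\varepsilon .
\]
The family $\{f_t':t\in[0,\kappa]\}$ is compact in $L^1[0,\kappa]$. For any $\eta>0$ it can be approximated within $\eta$ by finitely many polynomials. By \eqref{interlace}, the supremum \eqref{supt} is at most $q(2\eta+C_{\eta,\kappa}\varepsilon)$. Taking the infimum over $\eta$ proves the lemma.
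\end{proof}

For a partition $\mathcal B$ of $\{1,\dots,n\}$, let $\Pi_{\mathcal B}$ be the orthogonal projector in $\R^n$ on the direct sum of the column spaces of the $x_B$, $B\in\mathcal B$. For $\delta>0$, let $\mathcal B_\delta$ group the indices $j$ according to which interval $J_i=[i^2\delta^2,(i+1)^2\delta^2)$, $i\ge0$, contains $\sigma_j^2$. We write $\Pi_\delta$ for its projector.

The following lemma says that the part of $\xi$ not explained by $x$ within the bands cannot be predicted from $(x,A)$ by any method. Suprema over $\phi$ range over all $\F$-measurable unit vectors in $\R^n$.

\begin{lemma}\label{key}
There is a function $\epsilon(\delta)$, tending to $0$ as $\delta\to0$, such that for all small $\delta$
\[
\limsup_n\frac1n\sup_\phi\E\|\phi^T(I-\Pi_\delta)\xi\|^2\le\epsilon(\delta).
\]
\end{lemma}

\begin{proof}
The event $\{\|A\|>\kappa\}$ contributes $o(n)$, because $\xi$ is independent of $A$. We work on its complement.

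Let $D$ be the $n\times d$ diagonal matrix with entries $\sigma_j$, and put $S=D^TD$ and $\Lambda=T^{-1}$. Given $A$, we may write $Z=\sqrt nDO$, where $O$ has density proportional to $\exp(-\frac n2\tr(\Lambda O^TSO))$ with respect to Haar measure on $O(d)$. Indeed, $O$ is Haar distributed when $T=I$, and the general case follows by a change of density.

Let $\bar D$ have entries $\bar\sigma_j=\delta\lfloor\sigma_j/\delta\rfloor$, and put $\bar S=\bar D^T\bar D$. Then $\|S-\bar S\|\le2\sqrt\kappa\,\delta$. We set $\eta=\varpi(2\sqrt\kappa\,\delta)^{1/2}$ and take $\delta$ so small that $\delta,\eta\le1$.

\emph{Step 1: an almost invariant subspace.} We use the construction from the Weyl--von Neumann theorem. Cut $[1/K,K]$ into at most $K/\eta+1$ intervals of length at most $\eta$. Let $\mathcal E$ be the span of the images of the columns of $\beta$ under the corresponding spectral projectors of $\Lambda$. Then $\mathcal E$ contains the columns of $\beta$ and has dimension $q\le C/\eta$. It is invariant under a symmetric matrix within distance $\eta$ of $\Lambda$.

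Let $\Xi$ be an orthonormal basis of $\mathcal E$. Write $\Lambda=\Lambda_0+\Lambda_1$, where $\Lambda_0$ is the block diagonal part for $\mathcal E\oplus\mathcal E^\perp$. The spectrum of $\Lambda_0$ lies in $[1/K,K]$, and
\[
\|\Lambda_1\|_F^2\le2q\eta^2\le C\eta .
\]
With $\Theta=O\Xi$ we have $u=\sqrt nD\Theta\Xi^T\beta$.

\emph{Step 2: an entropy bound.} Define $g$ like $g_0$ in Lemma \ref{spherical}, with $\Lambda$ in place of $\Lambda_0$. The conditional law $\rho$ of $\Theta$ given $A$ has density proportional to $g$ with respect to the uniform measure.

The map $O\mapsto O(2\Xi\Xi^T-I)$ preserves Haar measure, $\Theta$ and $\tr(\Lambda_0O^TSO)$. It changes the sign of
\[
\psi:=\frac n2\tr(\Lambda_1O^TSO)=\frac12\tr(\Lambda_1Z^TZ).
\]
Since $\cosh\psi\ge1$, it follows that $g\ge g_0$. On the other hand, $g_0(\Theta)/g(\Theta)=\E[e^\psi\mid\Theta,A]$. Jensen's inequality and $\tr(\Lambda_1\Lambda_0^{-1})=0$ give
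\[
\E\log\frac{g(\Theta)}{g_0(\Theta)}\le-\frac n2\tr(\Lambda_1\Lambda^{-1})=\frac n2\tr(\Lambda_1\Lambda^{-1}\Lambda_1\Lambda_0^{-1})\le Cn\eta .
\]
The integrand on the left is nonnegative, so the bound survives restriction to $\{\|A\|\le\kappa\}$.

Let $\bar\rho$ be the average of $\rho$ over the compact group of orthogonal matrices $Q$ that commute with $\bar S$. By Lemma \ref{spherical},
\[
g(Q\Theta)\ge g_0(Q\Theta)\ge e^{-nq\eta^2}g_0(\Theta)
\]
for all such $Q$. Since $q\eta^2\le C\eta$, we obtain
\begin{equation}\label{KL}
\E\big[\KL(\rho\,\|\,\bar\rho)\,;\,\|A\|\le\kappa\big]\le Cn\eta .
\end{equation}

\emph{Step 3: a symmetric reference law.} Put $\bar u=\sqrt n\bar D\Theta\Xi^T\beta$ and $\bar e=x-\bar u$. Then
\begin{equation}\label{shift}
\|\bar e-e\|_F^2=\|u-\bar u\|_F^2\le Cn\delta^2 .
\end{equation}
Let $\PP_A$ be the conditional law of $(\Theta,x)$ given $A$. Let $\bar\PP_A$ be the law under which $\Theta\sim\bar\rho$ and $\bar e$ is independent of $\Theta$, with i.i.d.\ $N(0,\Omega_n^{-1})$ rows. The chain rule and \eqref{shift} give
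\begin{equation}\label{KL2}
\KL(\PP_A\|\bar\PP_A)\le\KL(\rho\|\bar\rho)+Cn\delta^2 .
\end{equation}

Under $\bar\PP_A$, the law of $(x,\bar e)$ is invariant under left multiplication by orthogonal matrices that are block diagonal for $\mathcal B_\delta$. On a block with $\bar\sigma_j>0$ this follows from the invariance of $\bar\rho$, because $\bar\sigma_j$ is constant there. On the block with $\bar\sigma_j=0$ it holds because $\bar u$ vanishes there.

Let $c$ be a column of $(I-\Pi_\delta)\bar e$. By this invariance, given $x$ and the norms $\|c_B\|$, the $c_B$ are independent and uniformly distributed on spheres in subspaces of dimension at least $n_B-k$. Let $\tilde c$ be obtained from $c$ by setting to zero every block with $n_B\le2k$ or $\|c_B\|^2>8Kn_B$.

A uniform unit vector in $\R^l$ is sub-Gaussian with variance proxy $1/l$. Under $\bar\PP_A$, therefore, $\phi^T\tilde c$ is sub-Gaussian with variance proxy $16K$, and $\exp((\phi^T\tilde c)^2/(64K))$ has mean at most $\sqrt2$. The Donsker--Varadhan inequality yields
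\begin{equation}\label{DV}
\E[(\phi^T\tilde c)^2\mid A]\le64K\big(\KL(\PP_A\|\bar\PP_A)+1\big).
\end{equation}

It remains to bound the blocks set to zero, under $\PP$. Let $c'$ and $c''$ be the corresponding columns of $e$ and $\bar e-e$, so that $\|c_B\|^2\le2\|c_B'\|^2+2\|c_B''\|^2$. If $\|c_B\|^2>8Kn_B$, then
\[
\|c_B\|^2\le2(\|c_B\|^2-4Kn_B)\le4(\|c'_B\|^2-2Kn_B)_++4\|c''_B\|^2 .
\]
The first term has bounded conditional mean, since $\E(\chi_l^2-2l)_+\le1/2$. If $n_B\le2k$, then $\E[\|c_B'\|^2\mid A]\le C$. There are at most $C/\delta$ blocks, so \eqref{shift} gives
\[
\E[\|c-\tilde c\|^2\mid A]\le C/\delta+Cn\delta^2 .
\]
Combining this with \eqref{KL}--\eqref{DV} and $\xi=e\Omega_n$ proves the lemma with $\epsilon(\delta)=C(\eta+\delta^2)$.
\end{proof}

We next show that $\Pi_{\mathcal B}\xi$ is essentially observable.

\begin{lemma}\label{feasible}
There is a constant $n_0$ with the following property. Let $\mathcal B$ be a partition that is a function of $A$. Define $\hat\xi^{\mathcal B}$ blockwise as in \eqref{xihat} if $n_B\ge n_0$, and as zero otherwise. Then
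\[
\E\|\Pi_{\mathcal B}\xi-\hat\xi^{\mathcal B}\|_F^2\le C\,\E|\mathcal B| .
\]
\end{lemma}

\begin{proof}
Condition on $Z$. A block with $n_B<n_0$ contributes at most $Cn_0$. For any other block, let $\Pi$ project on the column space of $u_B$, and put
\[
\Upsilon=x_B^T(I-\Pi)x_B=e_B^T(I-\Pi)e_B .
\]
This is a Wishart matrix with scale $\Omega_n^{-1}$ and between $n_B-k$ and $n_B$ degrees of freedom. We have $\Upsilon\preceq x_B^Tx_B$ and $x_B^T\xi_B=x_B^T\Pi\xi_B+\Upsilon\Omega_n$. The norm of the contribution of the block is therefore
\[
\big\|(x_B^Tx_B)^{-1/2}(x_B^T\xi_B-n_BI)\big\|_F\le\|\Pi\xi_B\|_F+\|\Upsilon^{-1}\|^{1/2}\|\Upsilon\Omega_n-n_BI\|_F .
\]
For $n_0$ large we have $\E\|\Upsilon^{-1}\|^2\le Cn_B^{-2}$ and $\E\|\Upsilon\Omega_n-n_BI\|_F^4\le Cn_B^2$. Also $\E\|\Pi\xi_B\|_F^2\le C$. By the Cauchy--Schwarz inequality each block contributes at most $C$.
\end{proof}

\begin{lemma}\label{posterior}
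Let $\bar\xi=\E[\xi\mid\F]$. Then
\[
\E\|\bar\xi-\hat\xi\|_F^2=o(n),\qquad \sup_\phi\E\|\phi^T(\xi-\bar\xi)\|^2=o(n),\qquad \hat\xi^T\hat\xi/n\overset P\to\Omega_\gamma .
\]
\end{lemma}

\begin{proof}
Write $\hat\xi^\delta=\hat\xi^{\mathcal B_\delta}$, and note that $\E|\mathcal B_\delta|\le C/\delta$. The conditional mean minimises conditional squared error. So Lemmas \ref{key} and \ref{feasible} give, uniformly in $\phi$,
\[
\E\|\phi^T(\xi-\bar\xi)\|^2\le\E\|\phi^T(\xi-\hat\xi^\delta)\|^2\le2\epsilon(\delta)n+o(n).
\]
Letting $\delta\to0$ proves the second claim.

Apply Lemma \ref{key} with $\phi$ parallel to each column of $(I-\Pi_\delta)\bar\xi$ in turn. By Jensen's inequality,
\begin{equation}\label{resid}
\E\|(I-\Pi_\delta)\bar\xi\|_F^2\le k\epsilon(\delta)n+o(n).
\end{equation}
Jensen's inequality also allows us to replace $\xi$ by $\bar\xi$ in Lemma \ref{feasible}. Hence
\begin{equation}\label{closedelta}
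\E\|\bar\xi-\hat\xi^\delta\|_F^2\le C\epsilon(\delta)n+o(n).
\end{equation}

Now let $\mathcal B$ be the partition used in \eqref{xihat}. Let $\mathcal N$ be the union of those of its blocks that are not contained in a block of $\mathcal B_\delta$. Both partitions consist of intervals of indices, so $\E|\mathcal N|\le C\sqrt n/\delta$. Setting the rows in $\mathcal N$ of $\Pi_\delta\bar\xi$ to zero gives a matrix with columns in the range of $\Pi_{\mathcal B}$. Therefore
\[
\E\|(I-\Pi_{\mathcal B})\bar\xi\|_F^2\le\E\|(I-\Pi_\delta)\bar\xi\|_F^2+\E\|\xi_{\mathcal N}\|_F^2\le k\epsilon(\delta)n+o(n),
\]
by \eqref{resid}. Since $\delta$ is arbitrary and $\E\|\Pi_{\mathcal B}\bar\xi-\hat\xi\|_F^2\le C\sqrt n$, the first claim follows.

For the third claim, choose $\delta$ so that no point $i^2\delta^2$, $i\ge1$, is an atom of $M$. This excludes countably many values. For the block $B$ belonging to $J_i$, Theorem \ref{RMT} and Lemma \ref{lemM} give
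\[
n_B/n\overset P\to F(J_i),\qquad x_B^Tx_B/n\overset P\to M(J_i).
\]
By \eqref{omegabound} and Lemma \ref{lemM}, $M(J_i)\succeq F(J_i)\Omega^{-1}$. If $F(J_i)=0$, Lemma \ref{feasible} gives $\|\hat\xi^\delta_B\|_F^2\le2\|\xi_B\|_F^2+O_P(1)=o_P(n)$. Only finitely many intervals meet $[0,\kappa]$, so
\[
\frac1n(\hat\xi^\delta)^T\hat\xi^\delta\overset P\to\sum_{i:F(J_i)>0}F(J_i)^2M(J_i)^{-1}=\int F(J(t))\,M(J(t))^{-1}F(dt),
\]
where $J(t)$ is the interval containing $t$. The integrand is bounded by $\Omega$. By Lemma \ref{lemM}, as $\delta\to0$ it converges to $\omega(t)$ on $\mathcal T$, and also at $t=0$ if $\gamma<1$. The integral thus tends to $\Omega_\gamma$. Together with \eqref{closedelta} and the first claim, this proves the third.
\end{proof}

By construction $\hat\xi^Tx=nI$. Lemma \ref{posterior} therefore gives
\begin{equation}\label{gram}
\frac\lambda n(\hat\xi-x/\lambda)^T(\hat\xi-x/\lambda)\overset P\to\II_\gamma .
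\end{equation}
Given $\F$, the columns of $\Delta_n$ are independent centred Gaussian vectors whose covariance is the left side of \eqref{gram}. Hence $\Delta_n\overset d\to\II_\gamma^{1/2}\mathbf G$ under $\PP$.

\begin{proof}[Proof of Theorem \ref{LAN}]
The statistic $\mathcal S=(Y,x,A)$ is a maximal invariant under $\mathcal O$. Its law is the same under $\Q_h$ and under every $\PP_{h,O}$. Under $\Q_h$, the conditional law of the data given $\mathcal S$ is uniform on an orbit, whatever $h$ is. It follows that
\[
\frac{d\Q_h}{d\Q_0}=\E[L_h\mid\mathcal S],\qquad L_h:=\frac{d\PP_{\Sigma_h}}{d\PP_\Sigma},
\]
and it suffices to expand this function of $\mathcal S$ under $\PP$.

\emph{Step 1: the full likelihood.} Let $\mathsf A=WhU^T-Uh^TW^T$. We have $\det\Sigma_h=\det\Sigma$ and
\[
\Sigma_h^{-1}-\Sigma^{-1}=n^{-1/2}[\mathsf A,\Sigma^{-1}]+(2n)^{-1}[\mathsf A,[\mathsf A,\Sigma^{-1}]]+O(n^{-3/2}),
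\]
where all terms, including the remainder, have bounded rank. Moreover,
\begin{align*}
[\mathsf A,\Sigma^{-1}]&=(\lambda^{-1}-\Sigma^{-1})WhU^T+Uh^TW^T(\lambda^{-1}-\Sigma^{-1}),\\
\tr\big([\mathsf A,[\mathsf A,\Sigma^{-1}]]\Sigma\big)&=2\tr\big(h^TW^T(\lambda\Sigma^{-1}+\Sigma/\lambda-2I)Wh\big).
\end{align*}
Put $\mathbf g=Y/\sqrt\lambda$, which is standard Gaussian and independent of $(x,Z)$. Put also
\[
a=\sqrt{\lambda/n}\,(\xi-x/\lambda)h,\qquad \mathcal L(b)=\exp\big(\langle\mathbf g,b\rangle-\tfrac12\|b\|_F^2\big).
\]
By the law of large numbers, $\|a\|_F^2\to\tr(h^T\II_0h)$ in $L^2$, and $\log L_h=\log\mathcal L(a)+o_P(1)$.

Fix $c_0$ with $c_0^2>\tr(h^T\II_0h)$ and let $a'=a\,1\{\|a\|_F\le c_0\}$. Then $\E\|a-a'\|_F^2\to0$ and $L_h-\mathcal L(a')\to0$ in probability. Both $L_h$ and $\mathcal L(a')$ are nonnegative with mean one, and $\mathcal L(a')$ is bounded in $L^2$. Hence
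\begin{equation}\label{L1}
\E|L_h-\mathcal L(a')|=2\E(\mathcal L(a')-L_h)_+\to0 .
\end{equation}

\emph{Step 2: integrating out the nuisance.} Let $\pi$ be the conditional law of $a'$ given $\F$, with mean $\bar a$ and covariance operator $\mathcal C$. Then $\E[\mathcal L(a')\mid\mathcal S]=\int\mathcal L(b)\pi(db)$. A Gaussian integration over $\mathbf g$ gives
\[
\E\bigg[\frac{(\int\mathcal L(b)\pi(db)-\mathcal L(\bar a))^2}{\mathcal L(\bar a)}\,\bigg|\,\F\bigg]=\iint e^{\langle b-\bar a,\,b'-\bar a\rangle}\pi(db)\pi(db')-1 .
\]
The exponent is bounded by $4c_0^2$ and has mean zero. So the right side is at most $C\|\mathcal C\|_F^2\le Cc_0^2\|\mathcal C\|$.

Testing $\mathcal C$ against its top eigenvector, which is $\F$-measurable, we get from Lemma \ref{posterior}
\[
\E\|\mathcal C\|\le\frac Cn\sup_\phi\E\|\phi^T(\xi-\bar\xi)\|^2+2\E\|a-a'\|_F^2\to0 .
\]
The Cauchy--Schwarz inequality and \eqref{L1} now give $\E\big|\E[L_h\mid\mathcal S]-\mathcal L(\bar a)\big|\to0$.

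By Lemma \ref{posterior}, $\|\bar a-\sqrt{\lambda/n}\,(\hat\xi-x/\lambda)h\|_F\to0$ in probability, and both matrices are independent of $\mathbf g$. Using \eqref{gram},
\[
\log\mathcal L(\bar a)=\langle h,\Delta_n\rangle-\tfrac12\tr(h^T\II_\gamma h)+o_P(1).
\]
The right side is bounded in probability, so \eqref{lan} follows.

\emph{Step 3: consequences.} The $\Q_0$-mean of a test is at most its largest $\PP_{0,O}$-mean, and its $\Q_h$-mean is at least its smallest $\PP_{h,O}$-mean. So (i) follows from \eqref{lan} and the Neyman--Pearson lemma. For (ii), the supremum over $O$ is at least the risk under $\Q_h$. Also $\sqrt n\,W^T(P_h-P)U\to h$, and $\II_\gamma\succ0$ by Proposition \ref{compare}. The H\'ajek--Le Cam minimax theorem for LAN experiments \cite[Theorem 3.11.5]{vdVW} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Wald}]
We first work under $\PP$, in the basis $(U,W)$ of $\V$. Put
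\[
b_B=(x_B^Tx_B)^{-1}x_B^TY_B=\hat\xi_B^TY_B/n_B,\qquad \Psi_B=(Y_B-x_Bb_B)^T(Y_B-x_Bb_B)/n_B .
\]
Block inversion gives
\[
\hat\Sigma_B^{-1}=\begin{pmatrix}\Psi_B^{-1}&-\Psi_B^{-1}b_B^T\\-b_B\Psi_B^{-1}&\ n_B(x_B^Tx_B)^{-1}+b_B\Psi_B^{-1}b_B^T\end{pmatrix}.
\]
Given $\F$, all the $b_B$ and $\Psi_B$ are independent. The $b_B$ are centred with $\E[\|b_B\|_F^2\mid\F]=m\lambda\|\hat\xi_B\|_F^2/n_B^2$. The matrix $n_B\Psi_B$ is Wishart with scale $\lambda I$ and $n_B-k$ degrees of freedom, so $\E[\|\Psi_B^{-1}-\lambda^{-1}I\|^2\mid\F]\le C/n_B$ for large $n$.

Let $\hat\Omega=\sum_B(n_B/n)\hat\Sigma_B^{-1}$. Since $\|\hat\xi\|_F^2=O_P(n)$ and $\min_Bn_B\to\infty$, these bounds give
\[
\hat\Omega_{11}\overset P\to\lambda^{-1}I,\qquad \hat\Omega_{22}=\hat\xi^T\hat\xi/n+o_P(1)\overset P\to\Omega_\gamma .
\]
They also give
\[
\hat\Omega_{21}=-\frac{\hat\xi^TY}{n\lambda}-\sum_B\frac{n_B}nb_B(\Psi_B^{-1}-\lambda^{-1}I)=-\frac{\hat\xi^TY}{n\lambda}+o_P(n^{-1/2}),
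\]
because the sum has conditional second moment at most $Cn^{-2}\sum_B\|\hat\xi_B\|_F^2/n_B$. The matrix $\sum_B(n_B/n)\hat\Sigma_B$ converges to $\diag(\lambda I,\Gamma)$, and its lower left block is $x^TY/n$. Thus, uniformly in $\mu\in[\lambda_-,\lambda_+]$,
\[
\hat\II(\mu)\overset P\to\diag\Big(\frac{(\mu-\lambda)^2}{\mu\lambda}I_m,\ \ \mu\Omega_\gamma+\Gamma/\mu-2I_k\Big).
\]

The proof of Proposition \ref{compare} compares $\Gamma^{-1}$, $\Omega_\gamma$ and $\Omega$ and does not involve $\lambda$, so it applies with $\mu$ in place of $\lambda$. By \eqref{ident}, the second block is therefore positive definite on the whole interval. The smallest eigenvalue of the limit vanishes only at $\mu=\lambda$, and so $\tilde\lambda\to\lambda$ in probability. Since $\hat\xi^TY$ and $x^TY$ are $O_P(\sqrt n)$, we obtain
\[
\hat\II(\tilde\lambda)\overset P\to\diag(0,\II_\gamma),\qquad \sqrt n\,\hat\II(\tilde\lambda)_{21}=-\Delta_n+o_P(1).
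\]

With probability tending to one, the range of $\tilde P$ is the range of $U+W\Theta'$ for some $\Theta'=o_P(1)$. Its invariance under $\hat\II=\hat\II(\tilde\lambda)$ reads
\[
\hat\II_{21}+\hat\II_{22}\Theta'=\Theta'(\hat\II_{11}+\hat\II_{12}\Theta').
\]
Hence $\sqrt n\,\Theta'=\II_\gamma^{-1}\Delta_n+o_P(1)$, and
\begin{equation}\label{expansion}
\begin{aligned}
\sqrt n(\tilde P-P)&=W\II_\gamma^{-1}\Delta_nU^T+U\Delta_n^T\II_\gamma^{-1}W^T+o_P(1),\\
\mathcal W_n(P)&=\tr(\Delta_n^T\II_\gamma^{-1}\Delta_n)+o_P(1).
\end{aligned}
\end{equation}
This proves the two limits in (i) under $\PP$.

The sequence $O_n\Sigma_{h_n}O_n^T$ satisfies Assumption A with the same $H$ and $\nu$, and with $(R_{h_n}U,R_{h_n}W)$ in place of $(U,W)$. As $\|R_{h_n}-I\|\to0$, the same limits hold under $\PP_{h_n,O_n}$. Next, all our statistics are functions of $\mathcal S$. By \eqref{lan} and Le Cam's third lemma, $\Delta_n\overset d\to\II_\gamma h+\II_\gamma^{1/2}\mathbf G$ under $\PP_{h,O_n}$, and \eqref{expansion} remains valid by contiguity. This gives the noncentral limit.

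For (ii), suppose that $P$ is a spectral projector of the covariance. Given $(x,Z,\|Y\|_F)$, the matrix $Y/\|Y\|_F$ is uniform on the unit sphere of $\R^{nm}$, while $(\hat\xi-x/\bar\lambda)h$ is fixed. This gives the level, with the convention that we accept if the latter matrix vanishes. Under $\PP$ we have $\bar\lambda\to\lambda$. By \eqref{gram}, $\sqrt{nm}$ times the cosine equals
\[
\frac{\langle h,\Delta_n\r\rangle}{\sqrt{\tr(h^T\II_\gamma h)}}+o_P(1),
\]
and $\sqrt{nm}$ times the critical value tends to $z_\alpha$. The limit of $\Delta_n$ under $\PP_{h,O_n}$ now gives the stated power.
\end{proof}

\end{document}
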